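# A NOTE ON SELECTING PARAMETRIC MODELS THAT ARE ADEQUATE AT EVERY SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

> Krasker (1984) gave conditions under which a prior on a parametric model yields nearly the true posterior at one given sample. We seek a model, chosen before sampling, that does so along an entire i.i.d. sequence. The error is the largest Prohorov distance that ever separates the two posteriors, averaged over data generated from the true prior. For any dominated family and any true prior, we bound this error in terms of a Kullback–Leibler cost of moving the prior onto the model and the sample size needed for estimation within the model. For convex classes of densities bounded away from zero and infinity, we determine up to constants how close two priors must be to guarantee a given error. Finally, when the chi-square divergence is locally comparable to the squared Hellinger distance, we construct adequate finite models whose size is polynomial in a covering number of the prior and the reciprocal of the accuracy.

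*Key words and phrases.* Approximation of priors, parametric models, Prohorov metric, sequential sampling, local entropy.

## 0. Introduction.

Suppose that a statistician's beliefs about an unknown density are described by a prior $P$ on a large space $\Omega$, but that the analysis is carried out with a simpler prior $\hat P$. Weak closeness of the priors does not by itself make the posteriors close. Krasker (1984, Proposition 1) found a remedy. Under four regularity assumptions on $P$, and for a fixed observation $x$, he described sets $Z$ of high posterior probability with the following property: if $\hat P(Z)=1$ and $\hat P$ is within Prohorov distance $\eta$ of $P$ conditioned on $Z$, then the posteriors at $x$ are close.

The tolerance $\eta$ in that result is not quantified. It depends on $P$, which is the object one cannot assess, and both $\eta$ and $Z$ depend on the sample. Each new observation may therefore call for a new model.

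Later stability results also treat a fixed sample. Basu, Jammalamadaka and Liu (1998) study continuity in the prior, and Regazzini and Sazonov (2000) study approximation by mixtures of Dirichlet processes. Sprungk (2020) and Garbuno-Inigo, Helin, Hoffmann and Hosseini (2023) prove local Lipschitz bounds whose constants involve the reciprocal of the marginal likelihood. These bounds deteriorate as the posterior concentrates, and Cvetković and Lie (2025) show that such deterioration is in general real. For growing samples, Owhadi and Scovel (2017) prove that robustness fails when the perturbation and the data-generating parameter are chosen unfavorably. Ohn (2026) tracks the posterior over time in three particular models, with predictive regret as the goal.

We draw the parameter from the true prior and ask for closeness at all sample sizes simultaneously. There are three results.

1. Proposition 1 bounds the error explicitly, with no regularity assumption on $P$. It yields a tolerance $\eta$ that depends on neither $P$, the data nor the sample size, provided that estimation is uniformly consistent on $Z$ and that nearby points of $Z$ are uniformly close in Kullback–Leibler divergence.
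2. Proposition 2 finds the best tolerance for every convex class of densities bounded away from zero and infinity, with the $L^2$ metric. For small error $\varepsilon$ it is $\varepsilon^2/\sqrt{D(\varepsilon)}$, where $D$ is the local entropy, up to constant factors outside and inside $D$.
3. Proposition 3 shows, under a local chi-square condition, that a well-chosen model can be far smaller than this tolerance suggests. For Lipschitz densities on $[0,1]$ bounded away from zero, the logarithm of the number of points needed has worst-case order $\varepsilon^{-1}$, whereas meeting the tolerance can require order $\varepsilon^{-5/2}$.

Unlike Krasker's proposition, these statements concern most data sequences and not a prescribed one. Section II shows that this change cannot be avoided.

## I. Setup and notation.

Let $(\Omega,d)$ be a separable metric space, and let $p(x\mid\omega)$ be jointly measurable densities with respect to a $\sigma$-finite measure $\mu$ on $(S,\mathscr S)$. Given $\omega$, the observations $X_1,X_2,\dots$ are i.i.d. with density $p(\cdot\mid\omega)$. The posterior from a prior $P$ after $n\ge0$ observations is

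$$P_n(A)=\frac{\int_A L_n\,dP}{\int_\Omega L_n\,dP},\qquad L_n(\omega)=\prod_{i\le n}p(X_i\mid\omega).\tag{1.1}$$

Throughout, $Z$ is a Borel subset of $\Omega$ and $P_Z=P(\cdot\mid Z)$. For densities $p,q$ put

$$h^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad K(p,q)=\int p\log\frac pq,\qquad \chi^2(p,q)=\int\frac{(p-q)^2}{q}.$$

We use the same symbols for the corresponding parameters. Recall that $h^2\le K\le\chi^2$, and that the total-variation distance is at most $h$.

Let $n_Z(r)$ be the least $m\ge1$ for which some measurable $T:S^m\to\Omega$ satisfies

$$\Pr\nolimits_\theta\{d(T(X_1,\dots,X_m),\theta)\le r\}\ge 9/10\quad\text{for all }\theta\in Z.\tag{1.2}$$

It is infinite if there is no such $m$. Finally, let $g(\delta)=3\delta\log(e/\delta)$ and $g(0)=0$. This function is increasing on $[0,1]$.

## II. Comparing priors and posteriors.

With $A^a=\{\omega:d(\omega,A)\le a\}$, the Prohorov distance is

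$$\pi(P,Q)=\inf\{a>0:P(A)\le Q(A^a)+a\text{ for all Borel }A\}.$$

If a coupling $\Gamma$ of $P$ and $Q$ has $\Gamma(d>a)\le b$, then $\pi(P,Q)\le a+b$. Conversely, if $\pi(P,Q)<a$, then some coupling has $\Gamma(d>a)\le a$. This is the Strassen–Dudley theorem (Dudley, 2002, Theorem 11.6.2).

Our criterion is

$$\Delta(P,\hat P)=E\sup_{n\ge0}\pi(P_n,\hat P_n),\tag{2.1}$$

where the data are generated by drawing $\omega$ from $P$. We count the distance as 1 if a posterior is undefined. When $\Delta\le\varepsilon^2$, the statistician assigns probability at least $1-\varepsilon$ to the event that the posteriors are never more than $\varepsilon$ apart. Thus every stopping rule is covered.

No tolerance can serve for all data sequences, even in Bernoulli trials. Let $P$ be uniform on $\{1/3,2/3\}$, and let $\hat P$ be uniform on $\{1/3,2/3+\eta\}$. On samples with equally many successes and failures, $P_n=P$, while $\hat P_n$ tends to the unit mass at $1/3$.

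## III. Guidelines valid at every sample size.

In the main result only the approximating prior is confined to $Z$.

**PROPOSITION 1.** *Let $P$ be any prior, let $\hat P(Z)=1$, and suppose $n_Z(r)<\infty$. Let $\Gamma$ be a coupling of $P$ and $\hat P$, and let $F$ be a measurable set of pairs $(\omega,\omega')$ on which $d(\omega,\omega')\le r$. If $\delta\in[0,1]$ and*

$$\Gamma(F)\ge1-\delta,\qquad \int_F K(\omega,\omega')\,d\Gamma\le\kappa<\infty,$$

*then*

$$\Delta(P,\hat P)\le 7r+1000\sqrt{n_Z(r)\,\kappa}+g(\delta).\tag{3.1}$$

The guideline is therefore to make the product of the approximation error and the statistical complexity of the model small.

For example, let $d=h$, and suppose $n_Z(r)\le k/r^2$ for $r\le1$, so that $k\ge1$ plays the role of a dimension. Suppose $\int K\,d\Gamma\le\kappa\le1/k$. Take $r=(k\kappa)^{1/4}$ and $F=\{d\le r\}$. Markov's inequality allows $\delta=\kappa/r^2\le r^2$, and hence $\Delta=O((k\kappa)^{1/4})$ with an absolute constant. By equivariance, the normal family satisfies the assumption on $n_Z$ for some $k$, with no restriction on its location or scale.

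One cannot replace $K$ by $h^2$ in (3.1). In Bernoulli trials, let $P$ be the unit mass at a small $a$. Let $\hat P$ put mass $a$ at $1/2$ and the rest at a point $b\in(0,a)$ so small that $K(a,b)>K(a,1/2)$. Then $h^2(a,b)\le2a$, yet $\hat P_n$ converges almost surely to the unit mass at $1/2$.

The first corollary has the form of Krasker's proposition. The second shows that, in the space of all densities, an adequate parametric model exists for every prior, even when the relevant Kullback–Leibler divergences are infinite.

**COROLLARY 1.** *Suppose $n_Z(r)<\infty$ for all $r>0$, and*

$$\varphi(\eta)=\sup\{K(\omega,\omega'):\omega,\omega'\in Z,\ d(\omega,\omega')\le\eta\}\to0\quad\text{as }\eta\to0.$$

*For each $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$ and $Z$, such that $\Delta(P,\hat P)\le\varepsilon+g(\delta)$ whenever $P(Z)\ge1-\delta>0$, $\hat P(Z)=1$ and $\pi(\hat P,P_Z)\le\eta$.*

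**COROLLARY 2.** *Let $\mu$ be a probability, let $\mathscr S$ be generated by successively finer finite partitions, and let $\Omega$ be the set of all densities with the $L^1$ metric. For every $P$ and $\varepsilon>0$, some prior $\hat P$ on the histograms of one of these partitions has $\Delta(P,\hat P)\le\varepsilon$.*

The proofs use two elementary lemmas. They also use Doob's inequality in the following form: if $z_n$ is the conditional probability of an event $A$ given $X_1,\dots,X_n$, then

$$\Pr\{\sup_n z_n>t\}\le\Pr(A)/t.\tag{3.2}$$

**LEMMA 1.** *If $P$ and $\tilde P$ are within $\delta\le1$ in total variation, then $\Delta(P,\hat P)\le\Delta(\tilde P,\hat P)+g(\delta)$.*

**PROOF.** We may assume $0<\delta<1$. Write $P=(1-\delta)Q+\delta R$ and $\tilde P=(1-\delta)Q+\delta\tilde R$, with $Q,R,\tilde R$ probabilities. The distance $\pi(P_n,Q_n)$ is at most the posterior probability of the second component. By (3.2),

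$$\Delta(P,Q)\le\int_0^1\min(1,\delta/t)\,dt=\delta\log(e/\delta),$$

and the same holds for $\Delta(\tilde P,Q)$. The laws of the data sequence under $P$ and $\tilde P$ are within $\delta$ in total variation. The triangle inequality therefore gives

$$\Delta(P,\hat P)\le\Delta(P,Q)+\delta+\Delta(\tilde P,Q)+\Delta(\tilde P,\hat P).\qquad\square$$

**LEMMA 2.** *Let $\lambda$ have law $\Gamma$. Consider two models for the data sequence given $\lambda$, with jointly measurable, consistent densities $l_n(\lambda,\cdot)$ and $l_n'(\lambda,\cdot)$ on $S^n$. Let $H_n$ be the Hellinger distance between the two posteriors of $\lambda$, with $H_n=\sqrt2$ if one is undefined. Under the first model,*

$$\Pr\{\max_{n\le N}H_n>t\}\le\frac4{t^2}\int h^2(l_N,l_N')\,d\Gamma .$$

**PROOF.** For fixed data, regard $u_n=\sqrt{l_n}$ and $v_n=\sqrt{l_n'}$ as elements of $L^2(\Gamma)$. The data have density $\|u_n\|^2$, and

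$$H_n=\Big\|\frac{u_n}{\|u_n\|}-\frac{v_n}{\|v_n\|}\Big\|\le\frac{2\|u_n-v_n\|}{\|u_n\|}.$$

The bound on $H_n$ also holds when $v_n=0$. Let $E_n\subset S^n$ be the event that $t$ is first exceeded at time $n$. Then

$$t^2\Pr(E_n)\le4\int_{E_n}\|u_n-v_n\|^2d\mu^n\le4\int_{E_n\times S^{N-n}}\|u_N-v_N\|^2d\mu^N,$$

since $\int u_Nv_N\,d\mu^{N-n}\le u_nv_n$ by Cauchy–Schwarz. Sum over these disjoint events. $\square$

The idea of the next proof is that the two likelihoods drift apart slowly, while the posterior mass whose reweighting matters decays exponentially. Step 1 is the majority device of Nemirovsky and Yudin (1983). Step 2 is a maximal version of a change of measure familiar from consistency theory (Schwartz, 1965; Kleijn, 2021).

**PROOF OF PROPOSITION 1.** Replace each pair $(\omega,\omega')\notin F$ by $(\omega',\omega')$. This leaves $\hat P$ unchanged and moves $P$ by at most $\delta$ in total variation. By Lemma 1 we may therefore assume $\delta=0$.

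Put $m=n_Z(r)$ and $\sigma^2=m\kappa$. Let $\lambda=(\omega,\omega')$ have law $\Gamma$. The data are sampled from $\omega$ under $\Pr$, and from $\omega'$ under $\Pr'$. Denote the respective posteriors of $\lambda$ by $\Gamma_n$ and $\Gamma_n'$. The first marginal of $\Gamma_n$ is $P_n$, and the second marginal of $\Gamma_n'$ is $\hat P_n$. Since $\kappa<\infty$, both are defined $\Pr$-almost surely. Lemma 2 and $h^2\le K$ give, for $H_k^*=\max_{n<(k+1)m}H_n$,

$$\Pr\{H_k^*>t\}\le4(k+1)\sigma^2/t^2.\tag{3.3}$$

*Step 1: locating $\omega'$.* Apply the estimator in (1.2) to consecutive blocks of $m$ observations, obtaining $T_1,T_2,\dots$. Let $U_k$ be the first of $T_1,\dots,T_k$ that lies within $2r$ of more than half of them, or $T_1$ if there is none. If more than half lie within $r$ of $\omega'$, then $d(U_k,\omega')\le3r$, because two majorities intersect.

Let $A_k=\{d(U_k,\omega')>3r\}$, and let $A_0$ be the whole space. Markov's inequality, applied to 9 raised to the number of failed blocks, gives

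$$\Pr{}'(A_k)\le(1.8/3)^k\le e^{-k/2}.\tag{3.4}$$

*Step 2: changing the measure.* Let $Y_j$ be the log-likelihood ratio of $\omega$ to $\omega'$ on block $j$, and put $W_j=(Y_j-1/8)_+$. The function $y+e^{-y}-1$ is nonnegative and convex, and its slope at $1/8$ exceeds $1/9$. Hence

$$EW_1\le9E(Y_1+e^{-Y_1}-1)\le9\sigma^2.$$

Let $G$ be the event that $W_1+\dots+W_k\le k/8$ for all $k$. Given $\lambda$, the averages of the $W_j$ form a reverse martingale, so the maximal inequality gives $\Pr(G^c)\le72\sigma^2$. On $G$ we have $Y_1+\dots+Y_k\le k/4$. Thus, for every event $A$ determined by $\lambda$ and the first $k$ blocks,

$$\Pr(A\cap G)\le e^{k/4}\Pr{}'(A).\tag{3.5}$$

*Step 3: a bound along each path.* Let $km\le n<(k+1)m$, and regard $A_k$, for the observed data, as a set of values of $\lambda$. Couple $\lambda_1\sim\Gamma_n$ and $\lambda_2\sim\Gamma_n'$ so that they coincide on the common part of these measures. Then $d(\omega_1,\omega_2')\le7r$ unless $\lambda_1\ne\lambda_2$ and one of them lies in $A_k$. That exception has probability at most $|\Gamma_n-\Gamma_n'|(A_k)$. By Cauchy–Schwarz,

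$$\pi(P_n,\hat P_n)\le7r+H_n\Big(\sqrt{\Gamma_n(A_k)}+\sqrt{\Gamma_n'(A_k)}\Big).$$

Let $b_n$ and $c_n$ be the conditional $\Pr$-probabilities of $G^c$ and $A_k\cap G$ given $X_1,\dots,X_n$. Then $\Gamma_n(A_k)\le b_n+c_n$. Define

$$V_k=1_G\max_{km\le n<(k+1)m}\Big(\sqrt{c_n}+\sqrt{\Gamma_n'(A_k)}\Big).$$

Since $H_n\le\sqrt2$ and $\pi\le1$,

$$\sup_n\pi(P_n,\hat P_n)\le7r+1_{G^c}+\sqrt2\sup_n\sqrt{b_n}+\sum_{k\ge0}H_k^*V_k.\tag{3.6}$$

*Step 4: expectations.* By (3.2), $E\sup_n\sqrt{b_n}\le2\sqrt{\Pr(G^c)}$. The two middle terms of (3.6) therefore have total expectation at most $4\sqrt{72}\,\sigma\le34\sigma$.

Apply (3.2) under $\Pr$ to $c_n$, noting that $\Pr(A_k\cap G)\le e^{-k/4}$ by (3.4) and (3.5). Apply (3.2) under $\Pr'$ to $\Gamma_n'(A_k)$, and then use (3.5) with $k+1$ blocks. Together these give

$$\Pr\{V_k>t\}\le4(1+e^{1/4})e^{-k/4}t^{-2}\le10e^{-k/4}t^{-2}.$$

As $V_k\le2$, it follows that $EV_k^3\le60e^{-k/4}$. Integration of (3.3) gives $E(H_k^*)^{3/2}\le4(2\sigma\sqrt{k+1})^{3/2}$. By Hölder's inequality, and then Cauchy–Schwarz for the series,

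$$\sum_kEH_k^*V_k\le20\sigma\sum_k\sqrt{k+1}\,e^{-k/12}\le20\sigma(1-e^{-1/12})^{-3/2}\le940\sigma .$$

This proves (3.1). $\square$

**PROOF OF COROLLARY 1.** If $2\eta\le\min(r,1)$, a Strassen–Dudley coupling with $F=\{d\le2\eta\}$ gives

$$\Delta(P_Z,\hat P)\le7r+1000\sqrt{n_Z(r)\varphi(2\eta)}+g(2\eta).\tag{3.7}$$

Choose $r$ and then $\eta$ to make this at most $\varepsilon$, and apply Lemma 1. $\square$

**PROOF OF COROLLARY 2.** The space $\Omega$ is Polish, so by Lemma 1 we may suppose that $P$ is carried by a compact set $\Omega_0$. Let $\Pi_ip$ be the histogram obtained by averaging $p$ over the cells of the $i$th partition. The $\Pi_i$ are contractions converging pointwise to the identity. Hence $e_i=\sup_{\Omega_0}\|p-\Pi_ip\|_1\to0$.

Put $r=\varepsilon/14$ and fix $j$ with $e_j\le r/2$. For $i\ge j$ and $p\in\Omega_0$,

$$\|\Pi_ip-\Pi_jp\|_1=\|\Pi_i(p-\Pi_jp)\|_1\le r/2.$$

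Consequently the empirical histogram on partition $j$ satisfies (1.2) for $Z=\Pi_i\Omega_0$, with a sample size $m$ independent of $i$.

Take $i$ so large that $e_i\le r$, and repeat the proof of Proposition 1 with this estimator and $\lambda=(p,\Pi_ip)$, where $p\sim P$. Both posteriors are defined, since $p\ll\Pi_ip$. Inequality (3.3) holds with $\sigma^2=me_i$, because $h^2$ is subadditive over products and is at most the $L^1$ distance.

The events to which (3.5) was applied now depend only on $\lambda$ and the cells of partition $i$ in which the observations fall. These have the same joint law under $\Pr$ and $\Pr'$. We may thus omit Step 2 and take $G$ to be the whole space. It follows that $\Delta\le7r+1000\sqrt{me_i}$, which is at most $\varepsilon$ for large $i$. $\square$

## IV. The best tolerance.

Let $\eta_Z(\varepsilon)$ be the supremum of those $\eta\ge0$ for which $\pi(P,\hat P)\le\eta$ implies $\Delta(P,\hat P)\le\varepsilon$ for all priors $P,\hat P$ on $Z$. In this section we identify parameters with densities and make the following assumption.

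(A1) $\mu$ is a probability, $Z$ is a convex set of densities with values in $[1/B,B]$, and $d$ is the $L^2(\mu)$ distance on $Z$.

Call a set *$r$-separated* if its mutual distances exceed $r$. The local entropy $D(r)$ is the supremum of $\log M$ over $r$-separated sets of $M$ points of $Z$ lying in a closed ball of radius $2r$ centered in $Z$. Shrinking toward the center shows that $D$ is nonincreasing. Convexity also gives $D(r)\ge\log2$ for $r<\operatorname{diam}Z$.

**PROPOSITION 2.** *Assume* (A1). *There is a constant $C$, depending only on $B$, such that for $0<\varepsilon<\min(1,\operatorname{diam}Z)/C$,*

$$\frac{\varepsilon^2}{C\sqrt{D(\varepsilon/C)}}\le\eta_Z(\varepsilon)\le\frac{C\varepsilon^2}{\sqrt{D(C\varepsilon)}},\tag{4.1}$$

*where $1/\infty=0$.*

If $Z$ has dimension $k$, comparison of volumes gives $D(r)\asymp k$ for small $r$, and the tolerance has order $\varepsilon^2/\sqrt k$. If the logarithm of the $r$-covering number of $Z$ has order $r^{-s}$, $s>0$, then so does $D(r)$, and the tolerance has order $\varepsilon^{2+s/2}$. (For the lower bound on $D$, use (4.2) below with a large fixed $j$.) The proof of the right side of (4.1) uses a single nonrandom sample size. So (4.1) also holds for the weaker criterion $\sup_nE\pi(P_n,\hat P_n)$.

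The next lemma belongs to the theory of Le Cam (1973) and Birgé (1983). For convex classes, and for the monotonicity of $D$, see Shrotriya and Neykov (2022). We include a short proof.

**LEMMA 3.** *Under* (A1), *$n_Z(5r)\le C_1D(r)/r^2$ for $r<\min(1,\operatorname{diam}Z)$, where $C_1$ depends only on $B$.*

**PROOF.** Assume $D(r)<\infty$, and let $\mathcal N$ be a maximal $r$-separated subset of $Z$. For $u\ge r$, a ball of radius $2u$ in $Z$ is covered by at most $e^{D(r)}$ balls of radius $u$ in $Z$. By induction,

$$\#\{f\in\mathcal N:d(f,f_0)\le2^jr\}\le e^{jD(r)}\qquad(f_0\in Z,\ j\ge1).\tag{4.2}$$

In particular $\mathcal N$ is finite. Estimate the density $p$ by minimizing $\|f\|_2^2-2n^{-1}\sum f(X_i)$ over $\mathcal N$.

Choose $f_0\in\mathcal N$ within $r$ of $p$. If $u=d(f,f_0)>4r$ and $f$ does at least as well as $f_0$, then the sample mean of $f-f_0$ exceeds its expectation by at least $(u^2-2ur)/2\ge u^2/4$. The summands are bounded by $B$ and have variance at most $Bu^2$. Bernstein's inequality bounds the probability of this event by $\exp(-nu^2/(40B))$. The probability of an error exceeding $5r$ is thus at most

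$$\sum_{j\ge2}\exp\{(j+1)D(r)-4^jnr^2/(40B)\}.$$

This is below $1/10$ once $nr^2/D(r)$ exceeds a constant depending on $B$. $\square$

**PROOF OF PROPOSITION 2.** For the left inequality, use (3.7) with $r=\varepsilon/21$, Lemma 3, and $K\le\chi^2\le Bd^2$. If $D(\varepsilon/105)$ is finite and $\eta=c\varepsilon^2/\sqrt{D(\varepsilon/105)}$ with $c=c(B)$ small, then $2\eta\le r$ and each term in (3.7) is at most $\varepsilon/3$. If it is infinite there is nothing to prove.

For the right inequality, let $r\le1/(128B^{5/2})$. Let $f_1,\dots,f_M\in Z$, $M\ge2$, have mutual distances in $(r,4r]$, and let $P$ be uniform on them. Put

$$\alpha=\frac1{2000B^5},\quad \beta=\frac{\alpha}{16B},\quad\zeta=\tfrac14e^{-33B/\alpha},\quad n=\Big\lceil\frac{1+\beta\log M}{r^2}\Big\rceil,\quad t=8\sqrt{B/n}.$$

Then $1\le nr^2\le2+\beta\log M$ and $tB^2\le1/16$. With indices modulo $M$, define

$$f_j^*=(1-t)f_j+tf_{j+1}\in Z,\qquad \Lambda_j=\sum_{i\le n}\log\frac{f_j^*(X_i)}{f_j(X_i)},\qquad w_j=P_n\{f_j\}.$$

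*Step 1: the perturbation changes the likelihood.* Let the data come from $f_j$. A summand of $\Lambda_j$ is $\log(1+y)$, where $y=t(f_{j+1}/f_j-1)$. Its absolute value lies between $|y|/2$ and $2|y|\le2tB^2$. Therefore

$$v:=E\Lambda_j^2\ge nE\log^2(1+y)\ge\frac{nt^2r^2}{4B}=16r^2,$$

and also $v\ge t^2/(4B)$. The fourth-moment formula for a centered i.i.d. sum gives

$$E\Lambda_j^4\le8v^2+8\{3v^2+(4tB^2)^2v\}\le544B^5v^2.$$

By the Paley–Zygmund inequality,

$$\Pr\{|\Lambda_j|\ge2r\}\ge\Pr\{\Lambda_j^2\ge v/4\}\ge2\alpha.\tag{4.3}$$

*Step 2: the posterior has not settled.* Still sampling from $f_j$, let $R$ be the ratio of $L_n(f_j)$ to the average of the other $M-1$ likelihoods. Convexity of $K$ gives $E\log R\le16Bnr^2$. Also $E(\log R)_-\le E(1/R)=1$. If $1-w_j<\zeta$, then $R=(M-1)w_j/(1-w_j)\ge M/(4\zeta)$. As in Fano's argument,

$$\Pr\{1-w_j<\zeta\}\le\frac{33B+16B\beta\log M}{\log M+33B/\alpha}=\alpha.\tag{4.4}$$

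*Step 3: perturbing at random.* Independently of each other and of the data, let $\hat f_j$ equal $f_j$ or $f_j^*$ with equal probability. Let $\hat P$ be uniform on the $\hat f_j$. Then

$$\pi(P,\hat P)\le4rt\le\frac{32\sqrt B\,r^2}{\sqrt{\beta\log M}}.\tag{4.5}$$

Write $\hat P_n\{\hat f_j\}=w_ju_j$, so that $u_j$ is proportional to $L_n(\hat f_j)/L_n(f_j)$. Put $\tau=\frac12\sum_jw_j|u_j-1|$. We have $d(f_j,\hat f_k)>3r/4$ for $j\ne k$. Applying the definition of $\pi$ to the set $\{f_j:u_j<1\}$ therefore gives $\pi(P_n,\hat P_n)\ge\min(r/2,\tau)$.

The function $\psi(a,b)=|a-b|/(a+b)=\tanh(\frac12|\log(a/b)|)$ is a metric on $(0,\infty)$, and $\psi(a,1)\le|a-1|$. Hence $\sum_{j,k}w_jw_k\psi(u_j,u_k)\le4\tau$, and so

$$\pi(P_n,\hat P_n)\ge\frac r8\sum_{j\ne k}w_jw_k\,1\{\psi(u_j,u_k)\ge r/2\}.$$

For $j\neq k$, with probability $1/4$ we have $\hat f_j=f_j^*$ and $\hat f_k=f_k$. In that case $|\Lambda_j|\ge2r$ implies $\psi(u_j,u_k)\ge\tanh r\ge r/2$. Let $J$ be the index drawn from $P$. Averaging over the data and over $\hat P$, and using (4.3) and (4.4), we obtain

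$$E\pi(P_n,\hat P_n)\ge\frac r{32}E\big[(1-w_J)1\{|\Lambda_J|\ge2r\}\big]\ge\frac{\alpha\zeta r}{32}.$$

Some realization of $\hat P$ thus satisfies (4.5) and has $\Delta(P,\hat P)\ge\alpha\zeta r/32$. Take $r=64\varepsilon/(\alpha\zeta)$. Choose $M$ with $\log M=D(r)$, or let $M\to\infty$ if $D(r)=\infty$. Since $D$ is nonincreasing, (4.1) follows for large $C$. $\square$

## V. The size of an adequate model.

The tolerance in (4.1) protects against every nearby $\hat P$, but the statistician needs only one. We now ask how many points its support must have.

There is an immediate lower bound. If $\hat P$ has $N$ points and $\Delta(P,\hat P)\le\varepsilon$, the term $n=0$ in (2.1) shows that $N$ balls of radius $\varepsilon$ carry $P$-probability at least $1-\varepsilon$. We prove a converse under the following assumption, in which $B\ge1$.

(A2) On $Z$, $d=h$, and $\chi^2(\omega,\omega')\le Bh^2(\omega,\omega')$ whenever $h(\omega,\omega')\le1/B$.

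No convexity is required. With a suitable $B$, the inequality holds for any class with uniformly bounded likelihood ratios. It also holds for the whole normal family, by affine invariance and a Taylor expansion at the standard normal.

**PROPOSITION 3.** *Assume* (A2). *Suppose that $P(Z)\ge1-\delta>0$ and that $Z$ is a union of $M$ Borel sets of diameter at most $r$, where $0<r\le1/B$. For each $\gamma\in(0,1]$ there is a prior $\hat P$, carried by at most $4M^{1+\gamma}r^{-2-\gamma}$ points of $Z$, with*

$$\Delta(P,\hat P)\le30\sqrt{B/\gamma}\;r+g(\delta).$$

To compare this with Proposition 2, let $\Omega=Z$ satisfy (A1). The Hellinger and $L^2$ metrics are then equivalent, and passing between them changes only constants. Suppose that the logarithm of the $r$-covering number has order $r^{-s}$.

By Proposition 3, every prior has an $N$-point approximation with $\Delta\le\varepsilon$ and $\log N=O(\varepsilon^{-s})$. This order is optimal, as the uniform prior on a largest $3\varepsilon$-separated set shows. The same example at scale $\eta_Z(\varepsilon)$ shows that meeting the tolerance can require $\log N$ of order $\varepsilon^{-s(2+s/2)}$. Densities on $[0,1]$ with a fixed Lipschitz constant and values in $[1/2,2]$ have $s=1$ (Kolmogorov and Tikhomirov, 1959), which gives the orders quoted in the introduction. For finite-dimensional classes we do not claim that the power of $r$ in Proposition 3 is optimal.

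The proof treats large $n$ by the square-root argument of Walker (2004). For the remaining $n$ it uses random selection, as in Wyner's (1975) covering argument and in importance sampling (see Chatterjee and Diaconis, 2018, for a single target distribution).

**PROOF OF PROPOSITION 3.** By Lemma 1 we may assume $P(Z)=1$. Make the covering sets disjoint and discard those of probability zero. Call the remaining cells $Z_j$, with probabilities $q_j$. Put

$$a=\sqrt{96B/\gamma},\qquad b=a^2r^2/32,\qquad N_0=\lceil b^{-1}\log(M/r^3)\rceil .$$

*Step 1: $n>N_0$.* Let $Q$ be any prior with $Q(Z_j)=q_j$ for all $j$, and let $m^Q_{j,n}=\int L_n\,dQ_{Z_j}$. Say that $j$ is *far* from $i$ if $d(Z_i,Z_j)\ge ar$. Fix $\omega\in Z_i$ and such a $j$.

Each predictive density under $Q_{Z_j}$ is a mixture of members of $Z_j$. By convexity of $h^2$, it lies within $r$ of any given member of $Z_j$. Its distance from $p(\cdot\mid\omega)$ is therefore at least $ar/2$, and their Hellinger affinity is at most $1-a^2r^2/8$. Successive conditioning gives the first inequality below. Jensen's inequality and (A2) give the second.

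$$E_\omega\sqrt{m^Q_{j,n}/L_n(\omega)}\le e^{-na^2r^2/8},\qquad E_\omega\big[L_n(\omega)/m^Q_{i,n}\big]\le e^{nBr^2}.\tag{5.1}$$

Now $Q_n(Z_j)$ is at most 1 and at most $q_jm^Q_{j,n}/(q_im^Q_{i,n})$, so it is at most the fourth root of this ratio. By Cauchy–Schwarz and $a^2\ge8B$,

$$E_\omega Q_n(Z_j)\le(q_j/q_i)^{1/4}e^{-na^2r^2/16+nBr^2/4}\le(q_j/q_i)^{1/4}e^{-bn}.$$

Average over $\omega\sim P$, and note that $\sum_{i,j}q_i^{3/4}q_j^{1/4}\le M$. The expected $Q_n$-mass of the cells far from that of $\omega$, summed over all $n>N_0$, is then at most $Me^{-bN_0}/b\le r$.

The cells that are not far have a union of diameter at most $(2a+3)r$. Apply the preceding bound with $Q=P$ and with $Q=\hat P$, and couple the two posteriors independently. For every $\hat P$ with cell probabilities $q_j$, this yields

$$E\sup_{n>N_0}\pi(P_n,\hat P_n)\le(2a+5)r.\tag{5.2}$$

*Step 2: $n\le N_0$.* Draw $\ell=\lceil eM^\gamma r^{-2-\gamma}\rceil$ points independently from each $P_{Z_j}$, and let $\hat P$ give each of them mass $q_j/\ell$. The total number of points is at most $4M^{1+\gamma}r^{-2-\gamma}$.

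The density $m^{\hat P}_{j,N_0}$ is an average of $\ell$ independent terms with mean $m^P_{j,N_0}$. Averaging over the draws and using the second part of (5.1),

$$E\chi^2\big(m^{\hat P}_{j,N_0},m^P_{j,N_0}\big)\le\frac1\ell\iint\frac{L_{N_0}^2}{m^P_{j,N_0}}\,d\mu^{N_0}dP_{Z_j}\le\frac{e^{N_0Br^2}}{\ell}\le r^2,$$

because $N_0Br^2\le1+(\gamma/3)\log(M/r^3)$. We may therefore fix the points so that

$$\sum_jq_j\,h^2\big(m^P_{j,N_0},m^{\hat P}_{j,N_0}\big)\le r^2.$$

Apply Lemma 2 with the cell index as $\lambda$. It gives $\Pr\{\max_{n\le N_0}H_n>t\}\le4r^2/t^2$, and hence $E\max_{n\le N_0}H_n\le4r$. A maximal coupling of the cell indices shows that $\pi(P_n,\hat P_n)\le r+H_n$. Together with (5.2), this gives

$$\Delta(P,\hat P)\le(2a+10)r\le30\sqrt{B/\gamma}\;r.\qquad\square$$
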